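\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ts}{\mathsf{TensorSparse}}
\newcommand{\tsk}{\mathsf{TensorSketch}}

\title{Sparse Embeddings of Tensor Products\\ and a Relaxed Log-Rank Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse embedding is a stack of $s$ signed hash tables with $b$ rows in total. Let $L=\ln(1/\delta)$. Kane and Nelson showed that $b=O(\epsilon^{-2}L)$ and $s=O(\epsilon^{-1}L)$ suffice for a Johnson--Lindenstrauss transform with error $\epsilon$ and failure probability $\delta$. We ask whether these parameters survive when the sketch of $u\otimes v$ must be computed from short linear summaries of $u,v\in\R^d$. Our results are as follows, where the lower bounds assume $d\geq 1/\delta$ and $\epsilon\geq\delta^{1/4}$.
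\begin{itemize}
\item The least number of rows for the $\ts$ sketch of Song, Xu and Zhang is $\Theta(\epsilon^{-2}L+\epsilon^{-1}L^2)$. This corrects the bound originally stated for it.
\item A keyed variant of $\ts$ does attain the Kane--Nelson parameters, with summaries of length $\epsilon^{-2}e^{O(\sqrt L)}$. For fixed $\epsilon$, its hash functions have communication complexity $O(\sqrt L)$, which is optimal for these parameters.
\item For fixed $\epsilon$, sparse embeddings with these parameters need summaries of length $\exp(L^{\Omega(1)})$ if and only if a relaxed log-rank conjecture holds: every sign matrix of rank $R$ has a submatrix of relative size $\exp(-\poly\log R)$ in which $99\%$ of the entries agree.
\end{itemize}
In particular, a family of sparse embeddings with the Kane--Nelson parameters and summaries of length $\poly(L/\epsilon)$ would refute the log-rank conjecture.
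\end{abstract}

\section{Introduction}

A quadratic form $v^\top Qv$ is an inner product between $Q$ and the tensor $v\otimes v$. Song, Xu and Zhang~\cite{sxz22} use this to treat the iterations of sparsification algorithms as inner product search problems. One of their data structures needs a Johnson--Lindenstrauss transform on $\R^{d^2}$ that is fast on tensor products. For this they introduce $\ts$, a version of the sparse embedding of Kane and Nelson~\cite{kn14} in which coordinate $(i,j)$ goes to bucket $h_1(i)+h_2(j)$ with sign $\sigma_1(i)\sigma_2(j)$. The two factors can then be compressed separately and combined by a convolution.

It is stated in~\cite{sxz22} that this change costs nothing in dimension or sparsity. We show that it does have a cost, and we determine the cost. This raises a question that, to our knowledge, has not been asked:
\begin{center}
\emph{Is there any choice of buckets and signs that keeps the Kane--Nelson parameters\\ and still lets the two factors be compressed separately?}
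\end{center}
There is, with summaries of length $\delta^{-o(1)}$ for fixed error and failure probability $\delta$. How much shorter the summaries can be turns out to be a question in communication complexity. Short summaries force the signs to form a matrix of low rank, while accuracy forbids that matrix from having a large, nearly constant submatrix. Conversely, we turn any low-rank sign matrix without such a submatrix into a sketch with short summaries. The question is therefore equivalent to a relaxation of the log-rank conjecture.

\subsection{Related Work}

\paragraph{Sketching Tensor Products.}
Each block of $\ts$ is a $\tsk$~\cite{p13,pp13,anw14}. Ahle et al.~\cite{akk20} show that independent rank-one sign rows need, and work with, about $\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log^2(1/\delta)$ rows. A similar quadratic term appears for Kronecker fast transforms~\cite{bkw21}. Dai, He, Wang and Zhu~\cite{dhwz26} obtain logarithmic gains for Khatri--Rao sketches whose factors have independent sparse entries. Our bound for $\ts$ has a gain of the same kind. Beretta and Musco~\cite{bm26} study Khatri--Rao sketches as subspace embeddings.

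\paragraph{Sparse Embeddings and Tabulation Hashing.}
Dense sign matrices are due to Achlioptas~\cite{a03}, and the block construction is due to Kane and Nelson~\cite{kn14}; see also~\cite{cjn18}. The hash function in $\ts$ is simple tabulation~\cite{pt12} on two characters. Houen and Thorup study the moments of tabulation hashing~\cite{ht22} and implement sparse embeddings with mixed tabulation~\cite{ht23}. Their goal is to hash a single coordinate quickly, which does not require separate summaries of two factors.

\paragraph{The Log-Rank Conjecture.}
Lov\'asz and Saks~\cite{ls88} conjectured that a sign matrix of rank $R$ has deterministic communication complexity $\poly\log R$. By Nisan and Wigderson~\cite{nw95}, this is equivalent to the existence of constant submatrices of relative size $\exp(-\poly\log R)$. Gavinsky and Lovett~\cite{gl14} show that one may allow a fraction of exceptions of order $1/R$. The best general bound that we know of is $O(\sqrt R)$~\cite{l16,st23}. Our relaxation allows $1\%$ exceptions. It concerns exact rank, unlike the log-approximate-rank conjecture refuted in~\cite{cms20}.

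\section{Sparse Embeddings for Tensor Products}

Throughout, $\epsilon\in(0,1/2]$, $\delta\leq e^{-12}$ and $L:=\ln(1/\delta)$. We identify $\R^{d^2}$ with $\R^{d\times d}$. A random matrix $S$ is an \emph{$(\epsilon,\delta)$-JLT} if every fixed $X$ satisfies
\[
\Pr\big[\,\big|\|SX\|_2^2-\|X\|_F^2\big|>\epsilon\|X\|_F^2\,\big]\leq\delta .
\]

\begin{definition}[Sparse embedding]
A \emph{block} with $B$ buckets is a matrix $T\in\R^{B\times d^2}$ whose column $(i,j)$ is $\sigma(i,j)e_{h(i,j)}$, for some $h:[d]^2\to\Z_B$ and $\sigma:[d]^2\to\{\pm1\}$. A \emph{sparse embedding} is a random stack of $s$ blocks, scaled by $1/\sqrt s$. It has $b=sB$ rows, and its distribution is arbitrary. It has the \emph{Kane--Nelson parameters} if $b=O(\epsilon^{-2}L)$ and $s=O(\epsilon^{-1}L)$.
\end{definition}

The case $B=1$ covers all dense sign matrices. $\ts$ is the sparse embedding whose blocks have $h(i,j)=h_1(i)+h_2(j)$ and $\sigma(i,j)=\sigma_1(i)\sigma_2(j)$.

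\begin{definition}[Width and communication cost]
A sketch $S$ has \emph{width} at most $w$ if every outcome factors as $S=G(A\otimes A')$ with $A,A'\in\R^{w\times d}$. A sparse embedding has \emph{communication cost} at most $c$ if, for every outcome and every block, two players holding $i$ and $j$ have a deterministic $c$-bit protocol whose transcript determines $h(i,j)$ and $\sigma(i,j)$.
\end{definition}

The width is the length of the summaries $Au$ and $A'v$. For $\ts$ it is at most $b$.

\begin{task}\label{task:main}
Construct a sparse embedding that is an $(\epsilon,\delta)$-JLT, has the Kane--Nelson parameters, and has the smallest possible width, uniformly in $d$.
\end{task}

\subsection{Our Results}

We first show that $\ts$ does not have the parameters required by Task~\ref{task:main} once $\epsilon L$ is large.

\begin{theorem}[Informal version of Theorem~\ref{thm:ts_upper} and Corollary~\ref{cor:ts_lower}]\label{thm:i_ts}
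With fully random tables, $\ts$ is an $(\epsilon,\delta)$-JLT if
\[
b\geq C\epsilon^{-2}L\qquad\text{and}\qquad s\geq C\epsilon^{-1}\big(L+L^2/\ln^2(2B)\big).
\]
Suppose $d\geq1/\delta$ and $\epsilon\geq\delta^{1/4}$. Then $b=\Omega(\epsilon^{-1}L^2)$ is necessary. If also $L\geq256$ and $\ln(2B)\leq\sqrt L$, then both displayed conditions are necessary up to constants.
\end{theorem}

Next we modify the sketch by letting its tables depend on a key shared by $i$ and $j$.

\begin{theorem}[Informal version of Theorem~\ref{thm:keyed} and Corollary~\ref{cor:comm}]\label{thm:i_keyed}
There is a sparse embedding that is an $(\epsilon,\delta)$-JLT with the Kane--Nelson parameters, width $\epsilon^{-2}e^{O(\sqrt L)}$ and communication cost $O(\sqrt L+\log(1/\epsilon))$. If $d\geq1/\delta$ and $\epsilon\geq\delta^{1/4}$, then every sparse embedding that is an $(\epsilon,\delta)$-JLT with these parameters has communication cost $\Omega(\sqrt L)$.
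\end{theorem}

Another setting of the same construction computes $S(u\otimes v)$ from stored tables in time
\[
\poly(L/\epsilon)\cdot\big(\nnz(u)+\nnz(v)+e^{O(L/\log L)}\big).
\]

For the last result, a \emph{rectangle} in a matrix is a set $I\times J$ of positions. Its \emph{measure} is the fraction of all positions that it contains. It is \emph{nearly constant} if at least $99\%$ of its entries are equal.

\begin{definition}[Relaxed log-rank conjecture]
Let $\lambda(R)$ be the least $\ell\geq1$ such that every $\pm1$ matrix of real rank at most $R$ has a nearly constant rectangle of measure at least $e^{-\ell}$. The \emph{relaxed log-rank conjecture} asserts that $\lambda(R)\leq C\ln^C(2R)$ for some constant $C$.
\end{definition}

A sign matrix of rank $R$ has at most $2^R$ distinct rows, so $\lambda(R)$ is finite. A $c$-bit protocol yields a constant rectangle of measure at least $2^{-c}$. Hence the log-rank conjecture implies the relaxed one.

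\begin{theorem}[Informal version of Theorem~\ref{thm:equiv}]\label{thm:i_equiv}
Fix $\epsilon$. Task~\ref{task:main} requires width $\exp(L^{\Omega(1)})$ if and only if the relaxed log-rank conjecture holds.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
{\bf Sketch}&{\bf Rows $b$}&{\bf Column sparsity}&{\bf Width}&{\bf S.E.}\\ \hline\hline
\cite{kn14}&$\epsilon^{-2}L$&$\epsilon^{-1}L$&$d$&Yes\\ \hline
Rank-one rows~\cite{akk20}&$\epsilon^{-2}L+\epsilon^{-1}L^2$&$b$&$b$&Yes\\ \hline
$S_3(S_1\otimes S_2)$&$\epsilon^{-2}L$&$b$&$b$&No\\ \hline
Theorem~\ref{thm:i_ts}&$sB\geq\epsilon^{-2}L$&$s\geq\epsilon^{-1}(L+L^2/\ln^2(2B))$&$b$&Yes\\ \hline
Theorem~\ref{thm:i_keyed}&$\epsilon^{-2}L$&$\epsilon^{-1}L$&$b\,e^{O(\sqrt L)}$&Yes\\ \hline
\end{tabular}
\caption{Sufficient parameters, up to constants. {\bf S.E.} records whether the matrix is a sparse embedding. In the third line, $S_1,S_2,S_3$ are independent JLTs.}
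\end{table}

\subsection{Previous Techniques}

\paragraph{\cite{sxz22}.}
The analysis in Section~7.2 of that paper treats the buckets and signs of $\ts$ as $\Theta(L)$-wise independent. The signs are only $3$-wise independent, since those at $(i,j),(i,j'),(i',j),(i',j')$ multiply to one. Corollary~\ref{cor:ts_lower} shows that the conclusion also fails. The deterministic spectral sparsifier of~\cite{sxz22} does not use this sketch and is unaffected.

\paragraph{Composition.}
One can remove the $L^2$ term by applying a further JLT, as in~\cite{akk20}. This gives the optimal number of rows and small width. However, the product matrix is no longer a sparse embedding: its columns fill in, and its entries take many values.

\subsection{Our Techniques}

\paragraph{Rectangles Cause Failures.}
Suppose a block is constant on a rectangle of measure $e^{-\ell}$. If $u$ and $v$ have random supports of size $k$, then $u\otimes v$ lies inside it with probability about $e^{-k\ell}$. The $k^2$ entries then add up in one bucket, causing relative error about $k^2/s$. Taking $k\approx L/\ell$ gives $s\gtrsim\epsilon^{-1}(L/\ell)^2$.

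\paragraph{Keys Remove the Dependence.}
We color each position $(i,j)$ by a key and use independent tables for each color. A product of signs then has nonzero mean only if it forms a graph with even degrees within each color. We give a criterion under which such graphs are rare enough. One key that meets it comes from small lookup tables, in the spirit of derived characters in tabulation hashing~\cite{t13}. Another comes from $O(\log L)$ copies of any sign matrix without large nearly constant rectangles.

\paragraph{Discussion.}
Our lower bounds apply to sparse embeddings. They concern width and communication, and do not bound the running time of arbitrary algorithms. We do not prove an unconditional superpolynomial lower bound on width. We also do not know whether the relaxed conjecture implies the original one.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects the probability tools. Section~\ref{sec:ts} bounds the moments of $\ts$, and Section~\ref{sec:keyed} analyzes the keyed sketch. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:equiv} proves the equivalence.

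\section{Preliminaries}\label{sec:prelim}

This section has three parts.
\begin{itemize}
\item Section~\ref{sec:notation} fixes notation.
\item Section~\ref{sec:tools} gives moment bounds for sparse random variables.
\item Section~\ref{sec:stack} reduces the analysis of a stack to that of one block.
\end{itemize}

\subsection{Notations}\label{sec:notation}

We put $p:=\lceil L\rceil\geq12$ and $\Lambda:=2+\ln B$, so that $\Lambda=\Theta(\ln(2B))$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|Y\|_{L_r}=(\E\|Y\|_2^r)^{1/r}$ for random scalars and vectors. The matrix $|X|$ is the entrywise absolute value of $X$. For a character $\chi$ of $\Z_B$, we write $\widehat y(\chi)=\sum_a y(a)\chi(a)$. The \emph{error} of a block $T$ on a matrix $X$ with $\|X\|_F=1$ is
\begin{equation}\label{eq:Z}
Z:=\|TX\|_2^2-1=\sum_{e\neq f}X_eX_f\,\sigma(e)\sigma(f)\,\mathbf 1[h(e)=h(f)],
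\end{equation}
where $e$ and $f$ range over $[d]^2$.

\subsection{Probability Tools}\label{sec:tools}

We use Khintchine's inequality $\|\sum_i a_i\rho_i\|_{L_r}\leq\sqrt r\|a\|_2$ for independent uniform signs $\rho_i$ and $r\geq2$. We also use that $\E e^{x\xi}\leq e^{K^2x^2}$ for all real $x$ implies $\|\xi\|_{L_r}\leq CK\sqrt r$.

\begin{fact}[{\cite[Corollary 2]{l97}, with symmetrization}]\label{fact:latala}
For i.i.d.\ mean-zero $Z_1,\dots,Z_s$ and $p\geq2$,
\[
\Big\|\sum_{a=1}^sZ_a\Big\|_{L_p}\leq C\sup_{2\leq r\leq p}\frac pr\Big(\frac sp\Big)^{1/r}\|Z_1\|_{L_r}.
\]
\end{fact}

The next estimate is a crude form of an inequality of Kearns and Saul~\cite{ks98}.

\begin{lemma}\label{lem:mgf}
Let $\xi$ be symmetric, with $|\xi|\leq a$ and $\E\xi^2\leq\nu a^2$ for some $\nu\in(0,1]$. Then $\E e^{x\xi}\leq\exp(2x^2a^2/\ln(2/\nu))$ for all real $x$.
\end{lemma}
\begin{proof}
Let $y=|x|a$ and $D=\ln(2/\nu)$. If $y\geq D/2$, use $\E e^{x\xi}\leq e^y\leq e^{2y^2/D}$. Otherwise,
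\[
\E e^{x\xi}-1\leq\nu(\cosh y-1)\leq\nu y^2e^y/2\leq y^2e^{-D/2}\leq2y^2/D.\qedhere
\]
\end{proof}

\begin{lemma}[Sparse bilinear forms]\label{lem:bilinear}
Let $\xi_i,\xi_j'\in\{0,\pm1\}$ be independent and symmetric, with $\Pr[\xi_i\neq0]=\nu$ and $\Pr[\xi'_j\neq0]=\nu'$. For $r\geq2$,
\[
\|\xi^\top X\xi'\|_{L_r}\leq\frac{Cr\|X\|_F}{\sqrt{\ln(2/\nu)\ln(2/\nu')}}.
\]
\end{lemma}
\begin{proof}
Conditioning on $\xi'$ and using Lemma~\ref{lem:mgf} bounds the left side by $C\sqrt{r/\ln(2/\nu)}\,\|X\xi'\|_{L_r}$. By Minkowski's inequality and Lemma~\ref{lem:mgf} again,
\[
\|X\xi'\|_{L_r}^2\leq\sum_i\|(X\xi')_i\|_{L_r}^2\leq Cr\|X\|_F^2/\ln(2/\nu').\qedhere
\]
\end{proof}

\begin{lemma}[Vector sums]\label{lem:vector}
Let $Y=\sum_iY_i$, where the $Y_i$ are independent symmetric random vectors with $\|Y_i\|_2\leq a_i$. Let $A^2=\sum_ia_i^2$, and suppose $\E\langle Y,z\rangle^2\leq V^2$ for all unit vectors $z$. For $r\geq2$ and $\nu\in(0,1]$,
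\[
\|Y\|_{L_{2r}}\leq A+C\sqrt r\,K,\qquad\text{where } K:=\frac{A}{\sqrt{\ln(2/\nu)}}+\frac V{\sqrt\nu}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $z$. The indices with $\E\langle Y_i,z\rangle^2>\nu a_i^2$ have $\sum a_i^2\leq V^2/\nu$. Apply Lemma~\ref{lem:mgf} with parameter $1$ to them and with parameter $\nu$ to the others. This gives $\|\langle Y,z\rangle\|_{L_r}\leq C\sqrt rK$.

We now use standard decoupling. Write $Y_I=\sum_{i\in I}Y_i$, and let $Y'=\sum_iY_i'$ be an independent copy. For a uniformly random set $I$, we have $\sum_{i\neq j}\langle Y_i,Y_j\rangle=4\E_I\langle Y_I,Y_{I^c}\rangle$. For fixed $I$, the variable $\langle Y_I,Y_{I^c}\rangle$ has the law of $\langle Y_I,Y'_{I^c}\rangle$, which is a conditional expectation of $\langle Y,Y'\rangle$. Therefore
\[
\|Y\|_{L_{2r}}^2\leq A^2+4\|\langle Y,Y'\rangle\|_{L_r}\leq A^2+C\sqrt rK\|Y\|_{L_{2r}}.
\]
Solving this quadratic inequality proves the lemma.
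\end{proof}

\subsection{From One Block to a Stack}\label{sec:stack}

\begin{lemma}[Stacking]\label{lem:stack}
Let $K\geq1$ and $\gamma\in[0,1]$. Let $S$ be a sparse embedding with i.i.d.\ blocks. Suppose that for every unit $X$ the error of a block has mean zero and satisfies
\[
\|Z\|_{L_2}\leq K/\sqrt B,\qquad\|Z\|_{L_\Lambda}\leq K,\qquad\|Z\|_{L_r}\leq K(r+\gamma r^2)\ \text{ for }\Lambda\leq r\leq p.
\]
Then $S$ is an $(\epsilon,\delta)$-JLT whenever $b\geq CK^2\epsilon^{-2}L$ and $s\geq CK\epsilon^{-1}(L+\gamma L^2)$.
\end{lemma}
\begin{proof}
For $2\leq r\leq\Lambda$, write $1/r=\theta/2+(1-\theta)/\Lambda$ with $\theta\in[0,1]$. H\"older's inequality gives
\[
\|Z\|_{L_r}\leq KB^{-\theta/2}\leq KB^{1/\Lambda-1/r}\leq eKB^{-1/r}.
\]
For $r\geq\Lambda$ we have $eB^{-1/r}\geq1$. Hence $\|Z\|_{L_r}\leq eKB^{-1/r}(r+\gamma r^2)$ for all $r\in[2,p]$.

Put $x=s/(pB)$. For $r\in[2,p]$ we have $x^{1/r}\leq1+\sqrt x$ and $rx^{1/r}\leq ep+2\sqrt x$. The second bound is clear when $r\geq\ln x$, and otherwise holds because $rx^{1/r}$ is decreasing on $[2,\ln x]$. Since $(p/s)\sqrt x=\sqrt{p/b}$, Fact~\ref{fact:latala} yields
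\[
\big\|\,\|SX\|_2^2-1\big\|_{L_p}\leq CK\,\frac ps\sup_{2\leq r\leq p}x^{1/r}(1+\gamma r)\leq CK\Big(\sqrt{\frac pb}+\frac{p+\gamma p^2}s\Big).
\]
Under the hypotheses this is at most $\epsilon/e$. Markov's inequality bounds the failure probability by $e^{-p}\leq\delta$.
\end{proof}

\section{Moments of \texorpdfstring{$\ts$}{TensorSparse}}\label{sec:ts}

In this section all table entries are independent and uniform. We expose the two factors one at a time. A random cyclic shift does not spread out a vector that is concentrated on one frequency, so we track Fourier coefficients as well as norms.

\begin{lemma}[One block]\label{lem:one_block}
For a block of $\ts$ and a unit $X$, we have $\E Z=0$ and $\|Z\|_{L_2}\leq C/\sqrt B$. Moreover, $\|Z\|_{L_r}\leq C(r/\Lambda)^2$ for all $r\geq\Lambda$.
\end{lemma}
\begin{proof}
{\bf Mean and variance.} Distinct positions have uncorrelated signs, so $\E Z=0$. They collide with probability $1/B$. Every product of signs has mean $0$ or $1$. Squaring~\eqref{eq:Z} and bounding each term therefore gives
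\[
\E Z^2\leq B^{-1}\,\E(\sigma_1^\top|X|\sigma_2)^4\leq C/B,
\]
where the last step is Lemma~\ref{lem:bilinear}.

{\bf The second factor.} Fix $r\geq\Lambda$ and $\nu=B^{-1/2}$. Note that $\ln(2/\nu)\geq\Lambda/3$ and $B^{-1/4}\leq C/\Lambda$. Define
\[
y_i=\sum_jX_{ij}\sigma_2(j)e_{h_2(j)},\qquad A^2=\sum_i\|y_i\|_2^2,\qquad V^2=\frac1B\max_\chi\sum_i|\widehat y_i(\chi)|^2.
\]
The number $A$ is the norm of $\sum_j\sigma_2(j)X_{*,j}\otimes e_{h_2(j)}$. The squared norms of these summands add to one, and the sum has variance at most $1/B$ in every unit direction. By Lemma~\ref{lem:vector},
\[
\|A\|_{L_{2r}}\leq C\sqrt{r/\Lambda}.
\]
For each $\chi$, the inequalities of Minkowski and Khintchine give $\|\sum_i|\widehat y_i(\chi)|^2\|_{L_r}\leq2r$. Taking the maximum over $B$ characters costs a factor $B^{1/r}\leq e$. Thus $\|V\|_{L_{2r}}\leq C\sqrt{r/B}$.

{\bf The first factor.} Condition on $h_2$ and $\sigma_2$. With $P$ the cyclic shift, $TX=\sum_i\sigma_1(i)P^{h_1(i)}y_i$ is a sum of independent symmetric vectors of norms $\|y_i\|_2$. For a unit vector $z$, Parseval's identity gives
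\[
\E\langle TX,z\rangle^2=\frac1{B^2}\sum_\chi|\widehat z(\chi)|^2\sum_i|\widehat y_i(\chi)|^2\leq V^2.
\]
Apply Lemma~\ref{lem:vector} conditionally, and then take the $L_{2r}$ norm over $h_2,\sigma_2$:
\[
\|TX\|_{L_{2r}}\leq C\sqrt{r/\Lambda}\,\|A\|_{L_{2r}}+C\sqrt r\,B^{1/4}\|V\|_{L_{2r}}\leq Cr/\Lambda.
\]
Finally, $\|Z\|_{L_r}\leq1+\|TX\|_{L_{2r}}^2$.
\end{proof}

\begin{theorem}[Formal version of the upper bound in Theorem~\ref{thm:i_ts}]\label{thm:ts_upper}
For every $d$, $\ts$ with independent uniform tables is an $(\epsilon,\delta)$-JLT if $b\geq C\epsilon^{-2}L$ and $s\geq C\epsilon^{-1}(L+L^2/\ln^2(2B))$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:one_block} with Lemma~\ref{lem:stack}, taking $\gamma=\Lambda^{-2}$.
\end{proof}

\section{Kane--Nelson Parameters via Keyed Tables}\label{sec:keyed}

We now remove the quadratic term.
\begin{itemize}
\item Section~\ref{sec:criterion} defines the keyed sketch and gives a criterion for its accuracy.
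\item Section~\ref{sec:table} constructs a key from lookup tables.
\item Section~\ref{sec:keyed_main} bounds the time, width and communication cost.
\end{itemize}

\subsection{A Criterion for Keys}\label{sec:criterion}

\begin{definition}[Keyed $\ts$]
A \emph{key} is a random function $\kappa:[d]^2\to\mathcal Z$ into a finite set. Draw uniform tables $h_1,h_2:[d]\times\mathcal Z\to\Z_B$ and $\sigma_1,\sigma_2:[d]\times\mathcal Z\to\{\pm1\}$, independently of each other and of $\kappa$. A \emph{keyed block} has
\[
h(i,j)=h_1(i,z)+h_2(j,z),\qquad\sigma(i,j)=\sigma_1(i,z)\sigma_2(j,z),\qquad\text{where }z=\kappa(i,j).
\]
Keyed $\ts$ is a stack of independent keyed blocks, each with its own key.
\end{definition}

View a set $O\subseteq[d]^2$ as a bipartite graph. We call $O$ \emph{even} if all its degrees are even, and \emph{$\kappa$-even} if $O\cap\kappa^{-1}(z)$ is even for every $z$. A $\kappa$-even set is even. Given $\kappa$,
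\begin{equation}\label{eq:even}
\E\prod_{e\in O}\sigma(e)=\mathbf 1[O\text{ is $\kappa$-even}].
\end{equation}

\begin{definition}[Good key]\label{def:good}
A key is \emph{$(p,K)$-good} if there are bounded random weights $\theta_{ij}\geq0$ with the following properties.
\begin{enumerate}
\item Every even set $O$ with $|O|\leq2p$ satisfies $\Pr[O\text{ is $\kappa$-even}]\leq\E\prod_{e\in O}\theta_e$.
\item Let $\tau_i,\tau_j'$ be independent uniform signs, independent of $\theta$. For every unit $X$ and $2\leq r\leq2p$,
\[
\Big\|\sum_{i,j}X_{ij}\theta_{ij}\tau_i\tau_j'\Big\|_{L_r}\leq K\sqrt r.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:criterion}
With a $(p,K)$-good key, $B=\lceil1/\epsilon\rceil$ and $s=\lceil C_K\epsilon^{-1}L\rceil$, keyed $\ts$ is an $(\epsilon,\delta)$-JLT. Here $C_K$ depends only on $K$.
\end{lemma}
\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:stack} with $\gamma=0$. Two distinct edges never form an even set, so $\E Z=0$.

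{\bf Low moments.} Let $Z_0$ be the error of an unkeyed block on $|X|$. We claim that $\E Z^r\leq\E Z_0^r$ for every even $r$. Condition on $\kappa$, substitute $\mathbf 1[a=a']=B^{-1}\sum_\chi\chi(a-a')$ in~\eqref{eq:Z}, and expand $Z^r$. Each term is $B^{-r}$, times a product of entries of $X$, times a character of the finite group of all tables. That character has mean one if it is trivial and mean zero otherwise. Its restriction to tables that do not depend on the key is the character of the corresponding term of $Z_0^r$. A trivial character has a trivial restriction, and all terms of $\E Z_0^r$ are nonnegative. This proves the claim.

Use the claim with $r=2$ and with the least even $r\geq\Lambda$. By Lemma~\ref{lem:one_block}, we get $\|Z\|_{L_2}\leq C/\sqrt B$ and $\|Z\|_{L_\Lambda}\leq C$.

{\bf High moments.} By Parseval's identity,
\[
\|TX\|_2^2=\frac1B\sum_\chi|F_\chi|^2,\qquad F_\chi:=\sum_eX_e\,\chi(h(e))\,\sigma(e).
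\]
Let $\xi_{ij}=\theta_{ij}\tau_i\tau_j'$, and let $\rho_e$ be further independent uniform signs. Fix an even $r\leq2p$ and a sequence $e_1,\dots,e_r$. Let $O$ be the set of edges that occur in it an odd number of times. Then
\begin{equation}\label{eq:dominate}
\Pr[O\text{ is $\kappa$-even}]\leq\E\prod_{e\in O}\xi_e\leq\E\prod_{a=1}^r(\rho_{e_a}+\xi_{e_a}).
\end{equation}
The first step is Property~1 when $O$ is even, and both sides vanish otherwise. For the second step, expand the last product. All terms have nonnegative mean. One of them takes $\xi$ at one occurrence of each edge of $O$ and takes $\rho$ everywhere else, and it equals $\prod_{e\in O}\xi_e$.

Now expand $|F_\chi|^r$, average over the signs using~\eqref{eq:even}, and bound the phases by one. By~\eqref{eq:dominate},
\[
\|F_\chi\|_{L_r}\leq\Big\|\sum_e|X_e|(\rho_e+\xi_e)\Big\|_{L_r}\leq(1+K)\sqrt r,
\]
where the last step uses Khintchine's inequality and Property~2. Consequently, for real $r\in[2,p]$,
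\[
\|Z\|_{L_r}\leq1+\max_\chi\|F_\chi\|^2_{L_{2\lceil r\rceil}}\leq C(1+K)^2r.\qedhere
\]
\end{proof}

\subsection{A Key from Lookup Tables}\label{sec:table}

\begin{fact}\label{fact:repeat}
Draw at most $2p$ independent uniform values from $[N]$, where $N\geq(8p)^4$. The probability that each of $k$ specified draws equals some other draw is at most $N^{-3k/8}$.
\end{fact}
\begin{proof}
Reveal the specified draws last. On this event, each specified draw that shows a new value is followed by a specified draw that repeats it. So at least $k/2$ specified draws repeat an earlier value. This has probability at most $2^k(2p/N)^{k/2}\leq N^{-3k/8}$.
\end{proof}

\begin{lemma}\label{lem:table_key}
Let $n\geq t\geq(8p)^4$ be integers with $\ln n\cdot\ln t\geq p$. Let $g,g':[d]\to[n]$ and $\pi:[n]^2\to[t]$ be independent uniform functions. Then $\kappa(i,j)=\pi(g(i),g'(j))$ is $(p,C)$-good.
\end{lemma}
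\begin{proof}
Put $\eta_1=n^{-1/8}$ and $\eta_2=t^{-1/8}$, so that $\eta_1\leq\eta_2\leq(8p)^{-1/2}$. Independently give each left and right vertex type $1$ with probability $\eta_1$, type $2$ with probability $\eta_2$, and type $0$ otherwise. Define
\[
\theta_{ij}=\begin{cases}0&\text{if an endpoint has type }0,\\ \eta_2&\text{if both endpoints have type }2,\\ 1&\text{otherwise.}\end{cases}
\]

{\bf Property 1.} Fix an even set $O$ with $|O|\leq2p$, and consider only the vertices that it touches. Call a left vertex \emph{paired} if another left vertex has the same value of $g$, and \emph{free} otherwise. Do the same on the right with $g'$. By Fact~\ref{fact:repeat}, a given set $P$ is the set of paired vertices with probability at most $\eta_1^{|P|}$. Let $f(P)$ count the free vertices, and let $f'(P)$ count the edges of $O$ with two free endpoints.

Condition on $g$ and $g'$, and call $(g(i),g'(j))$ the \emph{cell} of the edge $(i,j)$. Let $k$ be the number of cells containing an edge of $O$ with a free endpoint. Then $k$ is at least the number of free left vertices, at least the number of free right vertices, and at least $f'(P)$. Hence $3k\geq f(P)+f'(P)$.

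Suppose $O$ is $\kappa$-even and $(i,j)\in O$ has $i$ free. Some other edge $(i',j)\in O$ has the same key, and it lies in a different cell because $i$ is free. The case where $j$ is free is symmetric. So each of the $k$ cells shares its value of $\pi$ with another cell of $O$. By Fact~\ref{fact:repeat}, this has conditional probability at most $\eta_2^{3k}$. Summing over $P$ gives
\[
\Pr[O\text{ is $\kappa$-even}]\leq\sum_P\eta_1^{|P|}\eta_2^{f(P)+f'(P)}=\E\prod_{e\in O}\theta_e.
\]

{\bf Property 2.} Let $\alpha_i=\tau_i\mathbf 1[i\text{ has type }1]$ and $\beta_i=\tau_i\mathbf 1[i\text{ has type }2]$. Define $\alpha',\beta'$ in the same way on the right. The sum in Property~2 equals
\[
\alpha^\top X\alpha'+\alpha^\top X\beta'+\beta^\top X\alpha'+\eta_2\,\beta^\top X\beta'.
\]
Apply Lemma~\ref{lem:bilinear} to each term. For $r\leq2p$, the $L_r$ norm of the sum is at most
\[
Cr\big((\ln n\ln t)^{-1/2}+\eta_2\big)\leq Cr/\sqrt p\leq C\sqrt r.\qedhere
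\]
\end{proof}

\subsection{Main Result}\label{sec:keyed_main}

\begin{theorem}[Formal version of the upper bound in Theorem~\ref{thm:i_keyed}]\label{thm:keyed}
Let $n\geq t\geq(8p)^4$ be integers with $\ln n\cdot\ln t\geq p$. For every $d$ there is a sparse embedding $S$ that is an $(\epsilon,\delta)$-JLT with $b=O(\epsilon^{-2}L)$ and $s=O(\epsilon^{-1}L)$, such that:
\begin{itemize}
\item its width is at most $ntb$ and its communication cost is $O(\log(n/\epsilon))$;
\item from $O(s(dt+n^2))$ stored table entries, $S(u\otimes v)$ can be computed in
\[
O\big(ts(\nnz(u)+\nnz(v))+n^2b\log b\big)
\]
arithmetic operations and lookups.
\end{itemize}
One may take $n=t=e^{O(\sqrt L)}$. One may also take $t=O(L^4)$ and $n=e^{O(L/\log L)}$.
\end{theorem}
\begin{proof}
Accuracy follows from Lemmas~\ref{lem:criterion} and~\ref{lem:table_key}. To evaluate one block, form the vectors
\[
U_{a,z}=\sum_{i:g(i)=a}u_i\sigma_1(i,z)e_{h_1(i,z)},\qquad V_{a,z}=\sum_{j:g'(j)=a}v_j\sigma_2(j,z)e_{h_2(j,z)}
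\]
for $a\in[n]$ and $z\in[t]$. These are linear summaries of total length $ntB$ on each side, and each nonzero coordinate costs $O(t)$ operations. With $*$ denoting cyclic convolution,
\[
T(u\otimes v)=\sum_{a,a'\in[n]}U_{a,\pi(a,a')}*V_{a',\pi(a,a')}.
\]
The FFT evaluates this in $O(n^2B\log(2B))$ operations. Summing over the blocks gives the width and the time.

For the protocol, the players exchange $g(i)$ and $g'(j)$, which determine the key. They then exchange their two table entries for that key. This takes $O(\log(nB))$ bits.

The first choice of parameters is $n=t=\max\{(8p)^4,\lceil e^{\sqrt p}\rceil\}$. The second is $t=(8p)^4$ and $n=\max\{t,\lceil e^{p/\ln t}\rceil\}$.
\end{proof}

\section{Lower Bounds via Rectangles}\label{sec:lower}

The bounds in this section assume no independence, and use only inputs of the form $u\otimes v$.
\begin{itemize}
\item Section~\ref{sec:rect} bounds the average column on a large rectangle.
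\item Section~\ref{sec:tradeoff} derives the trade-offs and applies them.
\end{itemize}

\subsection{The Rectangle Lemma}\label{sec:rect}

We work under the conditions
\begin{equation}\label{eq:range}
1\leq\ell\leq L/8,\qquad\epsilon\geq\delta^{1/4},\qquad d\geq e^\ell L/\epsilon.
\end{equation}
Given the first two, the third holds whenever $d\geq1/\delta$.

\begin{lemma}\label{lem:rect}
Assume~\eqref{eq:range}. Let $S$ be an $(\epsilon,\delta)$-JLT whose columns $S_{ij}$ are unit vectors. Suppose every outcome has a rectangle of measure at least $e^{-\ell}$ on which the average column has norm at least $\mu$. Then $\mu^2\leq1152\,\epsilon\,\ell^2/L^2$.
\end{lemma}
\begin{proof}
Let $k=\lfloor L/(4\ell)\rfloor\geq2$, so that $k-1\geq L/(12\ell)$. If the conclusion fails, then $(k-1)^2\mu^2\geq8\epsilon$.

Draw $i_1,\dots,i_k,j_1,\dots,j_k$ independently and uniformly from $[d]$, and put $u=\sum_ae_{i_a}$ and $v=\sum_ae_{j_a}$. Fix an outcome $S$ and its rectangle $I\times J$. With probability at least $e^{-k\ell}\geq\delta^{1/4}$, all $i_a$ lie in $I$ and all $j_a$ lie in $J$. Condition on this event.

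Expand $\|S(u\otimes v)\|_2^2$ into the terms $\langle S_{i_aj_c},S_{i_{a'}j_{c'}}\rangle$. There are three cases.
\begin{itemize}
\item If $a=a'$ and $c=c'$, the term equals one.
\item If exactly one of these equalities holds, its mean is $\E_i\|\E_jS_{ij}\|_2^2$ or $\E_j\|\E_iS_{ij}\|_2^2$, which is nonnegative.
\item If neither holds, its mean is $\|\E_{i,j}S_{ij}\|_2^2\geq\mu^2$.
\end{itemize}
Therefore $\E\|S(u\otimes v)\|_2^2\geq k^2(1+(k-1)^2\mu^2)\geq k^2(1+8\epsilon)$.

We have $|I|\geq e^{-\ell}d\geq k/\epsilon$, so $\E\|u\|_2^2\leq k+k^2/|I|\leq(1+\epsilon)k$. The same holds for $v$, which is independent of $u$. Put
\[
D:=\|S(u\otimes v)\|_2^2-(1+\epsilon)\|u\|_2^2\|v\|_2^2.
\]
Since $(1+\epsilon)^3\leq1+7\epsilon$, we get $\E D\geq\epsilon k^2$. Also $D\leq k^4$ by the triangle inequality. Hence $D>0$ with conditional probability at least $\epsilon/k^2$.

Finally, $k^2<e^{2k}\leq\delta^{-1/2}$. So every outcome $S$ fails on $u\otimes v$ with probability greater than $\delta^{1/4}\cdot\delta^{1/4}\cdot\delta^{1/2}=\delta$. By averaging, some fixed input fails with probability greater than $\delta$, a contradiction.
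\end{proof}

\subsection{Sparsity, Communication and Width}\label{sec:tradeoff}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}, and let $S$ be a sparse embedding that is an $(\epsilon,\delta)$-JLT. Let $(h,\sigma)$ describe its first block.
\begin{enumerate}
\item If $(h,\sigma)$ is always constant on some rectangle of measure at least $e^{-\ell}$, then $s\geq L^2/(1200\,\epsilon\ell^2)$. This applies if $S$ has communication cost at most $\ell$.
\item If $\sigma$ is always nearly constant on some rectangle of measure at least $e^{-\ell}$, then $b\geq L^2/(1200\,\epsilon\ell^2)$. This applies if $S$ has width at most $w$ and $\lambda(w)\leq\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Part 1.} One coordinate of the average column equals $\pm1/\sqrt s$, so Lemma~\ref{lem:rect} applies with $\mu^2=1/s$. A protocol of at most $\ell$ bits partitions $[d]^2$ into at most $2^\ell$ rectangles on which $(h,\sigma)$ is constant.

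{\bf Part 2.} Let $z$ be the unit vector that equals $1/\sqrt B$ on the first block and zero elsewhere. Then $\langle z,S_{ij}\rangle=\sigma(i,j)/\sqrt b$. Lemma~\ref{lem:rect} applies with $\mu=0.98/\sqrt b$, and $1152/0.98^2<1200$.

If $S=G(A\otimes A')$, then $\sigma=A^\top NA'$, where $N$ is the vector $\sqrt b\,G^\top z$ reshaped as a $w\times w$ matrix. So $\sigma$ has rank at most $w$, and the definition of $\lambda$ supplies the rectangle.
\end{proof}

\begin{corollary}[Formal version of the lower bound in Theorem~\ref{thm:i_ts}]\label{cor:ts_lower}
Let $\epsilon\geq\delta^{1/4}$. Suppose $\ts$, with any distribution of its tables, is an $(\epsilon,\delta)$-JLT.
\begin{itemize}
\item If $d\geq4L/\epsilon$, then $b=\Omega(\epsilon^{-1}L^2)$.
\item If $d\geq4B^2L/\epsilon$ and $L\geq16\ln(2B)$, then $s=\Omega(\epsilon^{-1}L^2/\ln^2(2B))$.
\end{itemize}
\end{corollary}
\begin{proof}
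The most frequent values of $\sigma_1$ and $\sigma_2$ define a rectangle of measure at least $1/4$. Use Part~2 with $\ell=\ln4$. The most frequent values of $(h_1,\sigma_1)$ and $(h_2,\sigma_2)$ define a rectangle of measure at least $(2B)^{-2}$. Use Part~1 with $\ell=2\ln(2B)$.
\end{proof}

Every $(\epsilon,\delta)$-JLT on $\R^{d^2}$ has $\Omega(\min\{d^2,\epsilon^{-2}L\})$ rows~\cite{jw13,kmn11}. This completes the proof of Theorem~\ref{thm:i_ts}. Taking $B=1$ in Theorem~\ref{thm:ts_upper} then shows that the least number of rows for $\ts$ is $\Theta(\epsilon^{-2}L+\epsilon^{-1}L^2)$ when $d\geq1/\delta$ and $\epsilon\geq\delta^{1/4}$.

\begin{corollary}[Formal version of the lower bound in Theorem~\ref{thm:i_keyed}]\label{cor:comm}
Let $d\geq1/\delta$ and $\epsilon\geq\delta^{1/4}$. Suppose a sparse embedding with $s\leq K\epsilon^{-1}L$ is an $(\epsilon,\delta)$-JLT and has communication cost at most $c$, where $c\geq1$. Then $c\geq\min\{L/8,\sqrt{L/(1200K)}\}$.
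\end{corollary}
\begin{proof}
If $c\leq L/8$, use Part~1 of Theorem~\ref{thm:lower} with $\ell=c$.
\end{proof}

\section{Equivalence with the Relaxed Log-Rank Conjecture}\label{sec:equiv}

It remains to prove a converse to Part~2 of Theorem~\ref{thm:lower}.
\begin{itemize}
\item Section~\ref{sec:hard} builds a sketch from a sign matrix without large nearly constant rectangles.
\item Section~\ref{sec:equiv_main} deduces the equivalence.
\end{itemize}

\subsection{A Key from a Low-Rank Matrix}\label{sec:hard}

Inequality~\eqref{eq:corruption} below is the corruption bound from communication complexity. Its repeated use is close to the direct product arguments of~\cite{bpsw06}.

\begin{theorem}\label{thm:converse}
Suppose $\lambda(R)>p$. For every $d$ and $\epsilon$ there is a sparse embedding that is an $(\epsilon,\delta)$-JLT with $b=O(\epsilon^{-2}L)$, $s=O(\epsilon^{-1}L)$ and width at most $b\,(2R+2)^q$, where $q=\lceil400\ln(2p)\rceil$. The implied constants are absolute.
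\end{theorem}
\begin{proof}
Choose a sign matrix $M$ of rank at most $R$ with no nearly constant rectangle of measure at least $e^{-p}$. Let $x$ be a uniform row index and $y$ an independent uniform column index. For every rectangle $Q$ and every sign $z$,
\begin{equation}\label{eq:corruption}
\Pr[(x,y)\in Q,\ M(x,y)=z]\leq0.99\Pr[(x,y)\in Q]+e^{-p}.
\end{equation}
Draw independent uniform row indices $x_i^l$ and column indices $y_j^l$, for $i,j\in[d]$ and $l\in[q]$. Define
\[
\kappa(i,j):=\big(M(x_i^1,y_j^1),\dots,M(x_i^q,y_j^q)\big)\in\{\pm1\}^q.
\]
We show that this key is $(p,C)$-good.

{\bf One coordinate of the key.} Fix $l$ and drop it from the notation. A \emph{wedge} is a pair of distinct edges $(i,j),(i',j)$ with a common right endpoint. It \emph{agrees} if $M(x_i,y_j)=M(x_{i'},y_j)$. Fix a list of at most $p$ edge-disjoint wedges, and let $P_k$ be the probability that the first $k$ all agree.

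Let the $k$-th wedge be $(i,j),(i',j)$, and condition on all variables except $x_i$ and $y_j$. No earlier wedge depends on both of these, because it would then contain the edge $(i,j)$. So the event that all earlier wedges agree is a rectangle in $(x_i,y_j)$. Split it into two rectangles according to the value of $M(x_{i'},y_j)$, and apply~\eqref{eq:corruption} to each. Averaging gives $P_k\leq0.99P_{k-1}+2e^{-p}$. Hence, for $1\leq k\leq p$,
\[
P_k\leq0.99^k+200e^{-p}\leq0.995^k.
\]
The last step holds because $0.995^k-0.99^k\geq0.005\cdot0.995^p\geq200e^{-p}$ when $p\geq12$.

{\bf The key is good.} Let $O$ be even, with $|O|=2k\leq2p$. If $O$ is $\kappa$-even, we can pair up edges of equal key at each right vertex. This partitions $O$ into $k$ wedges that agree in all $q$ coordinates. There are at most $(2p)^k$ ways to pair up $O$, and the coordinates are independent. Since $0.995^q\leq(2p)^{-2}$,
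\[
\Pr[O\text{ is $\kappa$-even}]\leq(2p)^k\,0.995^{kq}\leq(2p)^{-k}.
\]
Thus Property~1 of Definition~\ref{def:good} holds with the constant weights $\theta_{ij}=(2p)^{-1/2}$. Property~2 follows from Lemma~\ref{lem:bilinear}, because $r/\sqrt{2p}\leq\sqrt r$ for $r\leq2p$. Lemma~\ref{lem:criterion} now gives the JLT property.

{\bf Width.} For $z\in\{\pm1\}^q$, the matrix
\[
\mathbf 1[\kappa(i,j)=z]=\prod_{l=1}^q\frac{1+z_lM(x_i^l,y_j^l)}2
\]
is a sum of at most $(R+1)^q$ rank-one matrices $\phi\psi^\top$. Each of these contributes $T_z((\phi\circ u)\otimes(\psi\circ v))$ to the block. Here $\circ$ is the entrywise product, and $T_z$ is the unkeyed block built from the tables for $z$. Each contribution has width at most $B$, and width is subadditive under sums and stacking. Summing over the $2^q$ keys and the $s$ blocks gives the bound.
\end{proof}

\subsection{Main Result}\label{sec:equiv_main}

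Let $K_0$ be an absolute constant such that Theorems~\ref{thm:keyed} and~\ref{thm:converse} give $b\leq K_0\epsilon^{-2}L$ and $s\leq K_0\epsilon^{-1}L$.

\begin{theorem}[Formal version of Theorem~\ref{thm:i_equiv}]\label{thm:equiv}
Fix $\epsilon\in(0,1/2]$ and $K\geq K_0$. For an integer $p\geq12$, let $W(p)$ be the least $w$ such that, for every $d$, some sparse embedding of width at most $w$ with $b\leq K\epsilon^{-2}p$ and $s\leq K\epsilon^{-1}p$ is an $(\epsilon,e^{-p})$-JLT. Then $W(p)\leq\epsilon^{-2}e^{O(\sqrt p)}$, and the following are equivalent.
\begin{enumerate}
\item The relaxed log-rank conjecture holds.
\item There is $\gamma>0$ such that $W(p)\geq\exp(p^\gamma)$ for all sufficiently large $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:keyed}.

{\bf 1 implies 2.} Take $p$ large enough that $\epsilon\geq e^{-p/4}$, and take $d\geq e^p$. Let $\ell=\lambda(W(p))$. Either $\ell>p/8$, or Part~2 of Theorem~\ref{thm:lower} gives $K\epsilon^{-2}p\geq p^2/(1200\,\epsilon\ell^2)$. Thus
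\[
C\ln^C(2W(p))\geq\ell\geq\min\Big\{\frac p8,\sqrt{\frac{\epsilon p}{1200K}}\Big\},
\]
where $C$ is the constant in the conjecture. Statement~2 follows with $\gamma=1/(3C)$.

{\bf 2 implies 1.} Suppose the conjecture fails, and fix any $D\geq1$. Since $\lambda$ is finite at every point, there are arbitrarily large $R$ with $\lambda(R)>\lceil\ln^D(2R+2)\rceil$. For such $R$, put $p=\lceil\ln^D(2R+2)\rceil$. Theorem~\ref{thm:converse} gives
\[
\ln W(p)\leq\ln(K\epsilon^{-2}p)+\lceil400\ln(2p)\rceil\,p^{1/D}.
\]
This holds for arbitrarily large $p$. It contradicts Statement~2 once $D>1/\gamma$.
\end{proof}

\end{document}
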